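\documentclass[runningheads]{llncs}
\usepackage{url}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Non-negative Regret and the Number of Subgradients in Online Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-negative Regret and the Number of Subgradients}
\institute{}
\maketitle

\begin{abstract}
Suppose that $N$ convex Lipschitz non-smooth functionals on an $n$-dimensional convex set arrive one after another. Known estimates for Mirror Descent in this problem with a functional constraint assume that the regret is non-negative. We determine, up to logarithmic factors, how many evaluations of the functionals and their subgradients are needed to guarantee this assumption, or to measure the regret with a given accuracy. Keeping the regret between $0$ and $O(\sqrt N)$ takes $N^{\max\{1,n/4\}}$ evaluations for randomized methods and $N^{1+n/4}$ for deterministic ones. So a polylogarithmic number of evaluations per functional is enough exactly when $n\le4$. The main tool is a multiscale decomposition of an arbitrary convex Lipschitz functional. Its pieces are as few and as small as those of a smooth functional, and each piece can be computed separately from the others.
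\end{abstract}

\section{Introduction}

In online convex optimization a decision has to be made before its cost is known \cite{Hazan}. A method is judged by its regret, the difference between its total cost and that of the best fixed decision. Since the method may change its decision from step to step, the regret can have either sign.

The sign matters in the work of Titov, Stonyakin, Gasnikov and Alkousa \cite{TSGA} on the problem
\begin{equation}\label{problem}
\frac1N\sum_{i=1}^N f_i(x)\to\min_{x\in Q},\qquad g(x)\le0,
\end{equation}
where $f_i$ and $g$ are convex and Lipschitz, and one subgradient of each $f_i$ is available. Their Mirror Descent algorithms have regret $O(\sqrt N)$. The number of non-productive steps, which serve only to restore feasibility, is shown to be $O(N)$ provided that the regret is non-negative. The same proviso appears in the later papers \cite{Savchuk,TSAAG}. However, these algorithms neither control the sign of their regret nor learn it, because they never find the optimal value of \eqref{problem}. This suggests a question: \emph{how many subgradients does one need to guarantee that the regret is non-negative, or to find out what the regret is?}

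One can picture the question as follows. A firm makes one decision a day. In the evening it can pay for a few calculations of what other decisions would have cost, and then the data of that day are discarded. At the end of the year the firm wants to compare itself with the best fixed decision. That decision depends on the whole year, so on no evening is it known which calculations will be needed.

Lower bounds on the regret that hold for every sequence of losses were studied by Gofer and Mansour \cite{GM}. They showed that Follow the Regularized Leader has non-negative regret on linear losses. Such bounds are also used to obtain fairness guarantees \cite{Blum}. The closest work to ours is by Guzm\'an, Mehta and Mortazavi \cite{GMM}. They extended non-negativity to convex losses that are \emph{completely} known after each step, and showed that the linearized method can have regret $-\Omega(N)$. Complete knowledge can be simulated by approximating every $f_i$ uniformly within $N^{-1/2}$. In view of the classical rate of polyhedral approximation \cite{Dudley}, this costs about $N^{1+n/4}$ evaluations, and we know of no better published bound. For the usual upper bound on the regret alone, the price of a limited number of observations is known from label efficient prediction \cite{CLS}.

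We replace uniform approximation by sampling corrections at different scales. This idea comes from multilevel Monte Carlo methods \cite{HS,RG}. For sums of smooth functions it was used in one-shot distributed learning \cite{SSG}. The difficulty in our case is non-smoothness: on a grid of step $h$, a kink produces corrections of order $h$ rather than $h^2$. The cells must therefore adapt to the functional, as in one-dimensional adaptive convex regression \cite{Simchowitz}. Polyhedral approximations with the optimal total number of faces are known \cite{Arya}. Here we need more, namely to find \emph{one} cell of the difference of two approximations without constructing either of them.

Section 2 describes the model and recalls standard facts. Section 3 constructs the decomposition. It is used in Section 4 to estimate the regret and in Section 5 to keep the regret non-negative. Section 6 contains the lower bounds, and Section 7 compares the results with the rule of one evaluation per functional.

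The contributions of the paper are the following:
\begin{itemize}
\item every convex Lipschitz functional is a sum of pieces, with $O(2^{jn})$ disjoint pieces of size $O(4^{-j})$ at level $j$, and any one of them can be found from $O((j+1)^3)$ evaluations (Theorem \ref{th:dec});
\item for every dimension and every total number of evaluations, we find up to logarithmic factors the best accuracy of estimating the regret and the least $R$ for which it can be kept in $[0,R]$ (Theorems \ref{th:est}, \ref{th:reg} and \ref{th:low});
\item in particular, $R=O(\sqrt N)$ costs $N^{\max\{1,n/4\}}$ evaluations up to logarithmic factors, against $N^{1+n/4}$ without randomization (Corollary \ref{cor:main}).
\end{itemize}

\section{Problem Statement and Standard Facts}

Let the feasible set $X=\{x\in Q: g(x)\le0\}\subset\R^n$ be convex and compact. Passing to its affine hull, we assume that it has non-empty interior. Let $\|\cdot\|$ be the Euclidean norm and $B$ the unit ball. A \emph{call} to $f_i$ at $x\in X$ returns the value $f_i(x)$ and a subgradient $\nabla f_i(x)$, and a repeated call returns the same answer. We use the normalization
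\begin{equation}\label{norm}
0\in X\subset B,\qquad \|\nabla f_i(x)\|\le1,\qquad f_i(0)=0 .
\end{equation}
The first two conditions are obtained by translation and scaling. The last one does not affect the regret and at most doubles the number of calls.

The functionals $f_1,\dots,f_N$, $N\ge10$, are fixed in advance and unknown. At step $i$ a method chooses $x_i\in X$. It may then make calls to $f_i$ at adaptively chosen points of $X$, after which $f_i$ is no longer accessible. The method has \emph{budget} $S$ if it never makes more than $S$ calls in total. Only these calls are counted. Evaluations of $g$ and arithmetic operations are free, so $X$ is regarded as known. Put
$$
F_t=\sum_{i=1}^t f_i,\qquad F_t^*=\min_{x\in X}F_t(x),\qquad R_t=\sum_{i=1}^t f_i(x_i)-F_t^* .
$$
We consider an estimation task and a guarantee task:
\begin{itemize}
\item[(E)] output a number $Y$ with $|Y-F_N^*|\le R$;
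\item[(G)] choose the points $x_i$ so that $0\le R_N\le R$.
\end{itemize}
A method solves a task \emph{with accuracy $R$} if it succeeds with probability at least $0.9$ for every sequence of functionals. A solution of (E) can be run alongside any algorithm that observes its own losses, and it gives the regret of that algorithm within $R$.

The answers are expressed through the function
\begin{equation}\label{rho}
\rho(N,m)=\max_{1\le b\le\min\{N,m\}}\frac{(b/m)^{2/n}}{\sqrt b}=
\begin{cases}
m^{-2/n}, & n\ge4,\\
m^{-1/2}, & n\le4,\ m\le N,\\
N^{-1/2}(N/m)^{2/n}, & n\le4,\ m\ge N.
\end{cases}
\end{equation}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$. We need five known statements.

\begin{lemma}[center of gravity method, {\cite[Theorem 2.1]{Bubeck}}]\label{l:cg}
Let $\psi$ be a convex function on a known convex body in $\R^n$, with $|\psi|=O(1)$, and let $0<\eta\le1/2$. A deterministic method using $O(\ln(1/\eta))$ values and subgradients finds a point where $\psi$ is within $\eta$ of its minimum.
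\end{lemma}

\begin{lemma}[\cite{BO,Doignon}]\label{l:center}
For every finite non-empty $\mathcal Y\subset\Z^n$ there is $z\in\Z^n\cap\conv\mathcal Y$ such that every closed half-space containing $z$ contains at least $2^{-n}|\mathcal Y|$ points of $\mathcal Y$.
\end{lemma}

Indeed, take the convex hulls of all subsets with more than $(1-2^{-n})|\mathcal Y|$ points. Any $2^n$ of them share an integer point, so by Doignon's theorem all of them do. This common point is the required $z$.

\begin{lemma}[a case of Freedman's inequality \cite{Freedman}]\label{l:fr}
Let $d_1,\dots,d_N$ be martingale differences with $|d_i|\le a$ and conditional variances at most $\ell a^2/N$. For $\lambda\ge1$, we have $\max_t|\sum_{i\le t}d_i|\le\lambda\ell a$ with probability at least $1-2e^{-\lambda\ell/3}$.
\end{lemma}

\begin{lemma}[\cite{BL}]\label{l:bl}
Let a probability measure $\nu$ on a convex body have density proportional to $e^{-V}$, where $V$ is $\alpha$-strongly convex. Then $\Var_\nu f\le1/\alpha$ for every $1$-Lipschitz $f$.
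\end{lemma}

\begin{lemma}[\cite{Erdos}]\label{l:lo}
Let $|c_1|,\dots,|c_p|\ge c>0$ and let $\sigma_1,\dots,\sigma_p$ be independent uniform signs. Then $\sum_s c_s\sigma_s$ lies in a given open interval of length $2c$ with probability at most $2^{-p}\binom{p}{\lfloor p/2\rfloor}\le\min\{1/2,p^{-1/2}\}$.
\end{lemma}

\section{Local Decomposition of a Non-Smooth Functional}

Fix one convex functional $f$ satisfying \eqref{norm}, and put
$$
\varphi(x)=f(x)+\tfrac12\|x\|^2,\qquad \varphi^*(z)=\max_{x\in X}\{\langle z,x\rangle-\varphi(x)\}.
$$
We approximate $\varphi$ by polyhedral functions whose \emph{slopes} lie in a lattice. This property is preserved under addition. It will allow us both to count and to address the cells on which two consecutive approximations are affine.

\subsection{Approximation with Lattice Slopes}

Let $j\ge0$, $h=2^{-j}$ and $\Lambda_j=h\Z^n\cap[-2,2]^n$. For $z\in\Lambda_j$, Lemma \ref{l:cg} gives in $O(j+1)$ calls a point $x(z)\in X$ with
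$$
\langle z,x(z)\rangle-\varphi(x(z))\ge\varphi^*(z)-h^4/4 .
$$
Let $\alpha(z)$ be the left side rounded down to a multiple of $h^4/4$, so that $\varphi^*(z)-h^4/2\le\alpha(z)\le\varphi^*(z)$. Define
$$
a(z)=\alpha(z)+h^2\|z\|^2,\qquad s(z)=x(z)+2h^2z,
$$
$$
G_j(u)=\max_{z\in\Lambda_j}\{\langle z,u\rangle-a(z)\},\qquad u\in\R^n .
$$
The procedure is deterministic, so these objects are well defined whether or not we compute them. We claim that
\begin{equation}\label{approx}
|G_j(u)-\varphi(u)|\le5n4^{-j}\qquad(u\in X).
\end{equation}
The inequality $G_j\le\varphi+h^4/2$ is immediate. For the other direction let $z_0=u+\nabla f(u)$ and choose $z\in\Lambda_j$ with $\|z-z_0\|^2\le nh^2/4$. For $x\in X$ we have $\varphi(x)\ge\varphi(u)+\langle z_0,x-u\rangle+\frac12\|x-u\|^2$. Hence
$$
\varphi^*(z)\le\langle z,u\rangle-\varphi(u)+\tfrac12\|z-z_0\|^2 .
$$
Together with $a(z)\le\varphi^*(z)+4nh^2$, this proves \eqref{approx}.

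The term $h^2\|z\|^2$ restores the convexity lost through inexact computation. For distinct $z,z'\in\Lambda_j$,
$$
\alpha(z')\ge\varphi^*(z')-h^4/2\ge\alpha(z)+\langle x(z),z'-z\rangle-h^4/2
$$
and $h^2\|z'-z\|^2\ge h^4$. Therefore
\begin{equation}\label{strict}
a(z')>a(z)+\langle s(z),z'-z\rangle .
\end{equation}

Let $Z_j(u)$ be the set of maximizers in the definition of $G_j(u)$. If two of them were congruent modulo $2h\Z^n$, their midpoint would belong to $\Lambda_j$ and would be strictly better by \eqref{strict}. Thus
\begin{equation}\label{few}
|Z_j(u)|\le2^n .
\end{equation}

To find $Z_j(u)$ we use the centerpoint method of \cite{BO}. Start with $\mathcal Y=\Lambda_j$. Take the point $z$ given by Lemma \ref{l:center} for the lattice $h\Z^n$, and compute $a(z)$ and $s(z)$. Delete from $\mathcal Y$ all $z'$ with $\langle s(z)-u,z'-z\rangle\ge0$, and repeat. Each round deletes at least a fraction $2^{-n}$ of $\mathcal Y$, so $\mathcal Y$ is empty after $O(j+1)$ rounds. By \eqref{strict}, a deleted point $z'\ne z$ is strictly worse than $z$. So all maximizers are among the points $z$ that were examined. Consequently,
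\begin{equation}\label{eval}
G_j(u)\text{ and }Z_j(u)\text{ can be found exactly in }O((j+1)^2)\text{ calls.}
\end{equation}

\subsection{Addressing the Cells}

Let $j\ge1$, $H=G_j+G_{j-1}$ and $K=[-2,2]^n$. For $w\in\R^n$ put
$$
\Sigma(w)=\operatorname*{Argmin}_{u\in K}\{H(u)-\langle w,u\rangle\}.
$$
These sets are the projections of the bounded faces of the epigraph of $H|_K$. They form a polyhedral subdivision of $K$, and we call them \emph{cells}. On a cell $H$ is affine. Hence both of its convex summands are affine there, and so is $G_j-G_{j-1}$.

For a vertex $v$ of the subdivision, the set $D(v)=\{w:v\in\Sigma(w)\}$ is the subdifferential of $H|_K$ at $v$:
\begin{equation}\label{subdiff}
D(v)=\conv\big(Z_j(v)+Z_{j-1}(v)\big)+\operatorname{cone}\mathcal N(v).
\end{equation}
Here $\mathcal N(v)$ consists of the unit outer normals of the facets of $K$ containing $v$. We use the standard duality between the faces of a polyhedron and their normal cones, in the form familiar from Newton polytopes \cite{MS}. The polyhedron $D(v)$ is $n$-dimensional, and $w\mapsto\Sigma(w)$ is constant on the relative interior of each of its faces. This gives an inclusion-reversing bijection between the $k$-dimensional faces of $D(v)$ and the $(n-k)$-dimensional cells containing $v$.

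Consider the set of addresses
$$
W=\tfrac{h}{n+1}\Z^n\cap[-5,5]^n,\qquad |W|=O(2^{jn}).
$$
\emph{Every non-empty face of $D(v)$, including $D(v)$ itself, has a point of $W$ in its relative interior.} Indeed, a face is generated by some of the points and normals in \eqref{subdiff}. These points lie in $h\Z^n\cap[-4,4]^n$, and the normals are coordinate vectors up to sign. So a $k$-dimensional face contains $k+1$ affinely independent points of $h\Z^n\cap[-5,5]^n$. Take their convex combination with positive weights that are multiples of $1/(n+1)$.

For $w\in W$ let $v(w)$ be the lexicographically smallest point of $\Sigma(w)$. It is a vertex. We show that
\begin{equation}\label{lp}
v(w)\text{ can be found exactly in }O(j^3)\text{ calls,}
\end{equation}
by the usual perturbation and rounding argument \cite{GLS}. The affine functions defining $H$ have coefficients that are $O(1)$ and are multiples of $h^4/4$. By Cramer's rule there is a known integer $p=2^{O(j)}$ such that, for every vertex $v$, the entries of
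$$
\big(H(v)-\langle w,v\rangle,\ v_1,\dots,v_n\big)
$$
are fractions with denominators at most $p$. Distinct fractions of this kind differ by at least $p^{-2}$. Put $\eta=p^{-2}/10$ and
$$
\Psi(u)=H(u)-\langle w,u\rangle+\sum_{k=1}^n\eta^ku_k .
$$
Let $v\ne v(w)$ be a vertex, and let $k\in\{0,\dots,n\}$ be the first position where the two lists of entries differ. The entry of $v$ is the larger one, so
$$
\Psi(v)-\Psi(v(w))\ge10\eta^{k+1}-\frac{4\eta^{k+1}}{1-\eta}\ge4\eta^{n+1}.
$$
Every $u\in K$ is a convex combination of vertices of one cell, and $\Psi$ is affine on that cell. Hence $\Psi(u)-\Psi(v(w))\ge\eta^{n+1}\|u-v(w)\|_\infty$. By Lemma \ref{l:cg}, $O(j)$ evaluations \eqref{eval} minimize $\Psi$ within $\eta^{n+2}$. This locates $v(w)$ within $\eta$. Rounding each coordinate to the nearest fraction with denominator at most $p$ gives $v(w)$, which proves \eqref{lp}.

\subsection{The Pieces}

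A cell may have many vertices, so we cut the cells into simplices by the bottom-vertex triangulation \cite{Matousek}. A \emph{flag} is a chain of cells $\Sigma_0\subset\dots\subset\Sigma_n$ with $\dim\Sigma_k=k$. To a flag we assign the convex hull $T$ of the lexicographically smallest points of $\Sigma_0,\dots,\Sigma_n$. Each cell of positive dimension is tiled by the pyramids whose apex is its smallest point and whose bases are the facets not containing that point. By induction on the dimension, the non-degenerate simplices $T$ cover $K$, and those coming from different flags have disjoint interiors.

To deal with boundaries, put $\chi_T(u)=1$ if $u+(t,t^2,\dots,t^n)\in\operatorname{int}T$ for all small $t>0$, and $\chi_T(u)=0$ otherwise. For small $t>0$ this curve stays strictly on one side of any given hyperplane. Since $X\subset\operatorname{int}K$, we get $\sum_T\chi_T=1$ on $X$.

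By \eqref{few} and \eqref{subdiff}, $D(v)$ has at most $4^n+n$ generators. So at most $r_n$ flags start at any vertex, where $r_n$ depends only on $n$. Once $D(v)$ is known, these flags can be listed in a fixed order, and their cells can be written as $\Sigma(w')$ with $w'\in W$, without further calls. Put $I_j=W\times\{1,\dots,r_n\}$.

\begin{algorithm}
\caption{Computation of One Piece $P_{j,\iota}$}
\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $j\ge1$, $\iota=(w,r)\in I_j$
\STATE find $v:=v(w)$ and $D(v)$;
\IF{$w$ is not the lexicographically smallest point of $W\cap\operatorname{int}D(v)$, or fewer than $r$ flags start at $v$}
\RETURN the zero function;
\ENDIF
\STATE write the $r$-th flag at $v$ as $\Sigma(w_0)\subset\dots\subset\Sigma(w_n)$ with $w_k\in W$;
\STATE $T:=\conv\{v(w_0),\dots,v(w_n)\}$;
\IF{$T$ is degenerate}
\RETURN the zero function;
\ENDIF
\STATE evaluate $G_j-G_{j-1}$ at the vertices of $T$;
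\RETURN the affine interpolant of these values, multiplied by $\chi_T$.
\end{algorithmic}
\end{algorithm}

Every vertex $v$ has an address in $W\cap\operatorname{int}D(v)$, and $v(w)=v$ for each such address. The test in line 2 keeps exactly one of them. So Algorithm \ref{alg1} produces every flag for exactly one $\iota$, and
$$
\sum_{\iota\in I_j}P_{j,\iota}=G_j-G_{j-1}\quad\text{on }X .
$$
By \eqref{eval} and \eqref{lp} it makes $O(j^3)$ calls. At level $0$ we take the single piece $G_0-\frac12\|\cdot\|^2$, which costs $O(1)$ calls. In view of \eqref{approx}, the following has been proved.

\begin{theorem}\label{th:dec}
There are index sets $I_j$, $j\ge0$, with $|I_j|=O(2^{jn})$, and a deterministic procedure with the following property. For every convex $f$ satisfying \eqref{norm} and every $\iota\in I_j$, it makes $O((j+1)^3)$ calls to $f$ and returns a function $P_{j,\iota}$ on $X$, where
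\begin{itemize}
\item[(a)] $|P_{j,\iota}|\le25n4^{-j}$;
\item[(b)] for every $j$ and $x\in X$, at most one of the numbers $P_{j,\iota}(x)$ is non-zero;
\item[(c)] $\big|f-\sum_{j\le J}\sum_{\iota\in I_j}P_{j,\iota}\big|\le5n4^{-J}$ on $X$ for every $J\ge0$.
\end{itemize}
\end{theorem}

\section{Estimation of the Regret: Randomized Algorithm}

Let $m\ge1$ be a parameter, $\rho=\rho(N,m)$ and $\ell=\ln(Nm)$. Note that $m^{-2}\le\rho\le1$. Let $J$ be the least integer with $4^{-J}\le\rho$, so that $J=O(\ell)$. Fix a $\rho$-net $U$ of $X$ with $\ln|U|=O(\ell)$, and let $\pi(x)$ be the nearest point of $U$ to $x$, with ties broken in a fixed order.

\begin{algorithm}
\caption{Randomized Estimate of the Functional $f_i$}
\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $N$, $m$, $X$
\STATE $\hat f_i:=0$;
\FOR{$j=0,\dots,J$}
\STATE $q_j:=\min\{1,\,2^{-jn}m/N\}$;
\STATE select each $\iota\in I_j$ independently with probability $q_j$;
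\STATE for each selected $\iota$, compute the piece $P_{j,\iota}$ of $f_i$ and add $q_j^{-1}P_{j,\iota}\circ\pi$ to $\hat f_i$;
\ENDFOR
\RETURN $\hat f_i$.
\end{algorithmic}
\end{algorithm}

We run Algorithm \ref{alg2} independently for $i=1,\dots,N$ and put $\hat F_t=\sum_{i\le t}\hat f_i$. The analysis rests on the inequality
\begin{equation}\label{level}
\frac{16^{-j}}{q_j}=\frac Nm\,2^{j(n-4)}\le2^nN\rho^2\qquad(j\le J,\ q_j<1).
\end{equation}
For $n\ge4$ it follows from $2^J<2\rho^{-1/2}=2m^{1/n}$. For $n\le4$ put $b=\min\{N,m\}$. Then $2^{jn}\ge m/b$, so $2^{j(n-4)}\le(m/b)^{1-4/n}=m\rho^2$. The sign of $n-4$ in \eqref{level} is the reason why dimension four is critical.

Write $\hat f_i=\bar f_i+e_i$, where $\bar f_i=\E\hat f_i$. By Theorem \ref{th:dec}(b), at a given $x$ each level contributes at most one term to $e_i(x)$. These terms are independent and have mean zero, and they vanish if $q_j=1$. By (a) and \eqref{level}, the term of level $j$ has variance $O(N\rho^2)$ and absolute value $O(4^{-j}/q_j)=O(4^jN\rho^2)$. Summing over $j\le J$ and using (c), we obtain for all $x\in X$
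\begin{equation}\label{moments}
|\bar f_i(x)-f_i(x)|=O(\rho),\qquad |e_i(x)|=O(N\rho),\qquad \E\,e_i(x)^2=O(\ell N\rho^2).
\end{equation}
Apply Lemma \ref{l:fr} with $a=O(N\rho)$ and a large constant $\lambda$ at each point of $U$. Since $e_i=e_i\circ\pi$, there is a constant $C_0=C_0(n)\ge1$ such that, with probability at least $1-1/(4N)$,
\begin{equation}\label{uniform}
|\hat F_t(x)-F_t(x)|\le\Delta:=C_0\ell N\rho\qquad\text{for all }x\in X,\ t\le N .
\end{equation}
We take $C_0$ so large that \eqref{moments} also gives $|\hat f_i-f_i|\le\Delta$ on every run.

The expected number of selected pieces is $O(\ell m/N)$ for each functional. By Chernoff's inequality, with probability at least $1-1/(4N)$ there are $O(m\ell)$ pieces in total and $O((1+m/N)\ell)$ for every functional. If one of these bounds is about to be exceeded, we stop making calls and count the run as a failure. This gives the following result.

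\begin{theorem}\label{th:est}
Algorithm \ref{alg2}, applied to $f_1,\dots,f_N$, makes $O(m\ell^4)$ calls in total and $O((1+m/N)\ell^4)$ calls to any one functional. With probability at least $1-1/(2N)$ it satisfies \eqref{uniform}. In particular, $Y=\min_X\hat F_N$ solves task (E) with accuracy $O(\ell N\rho(N,m))$.
\end{theorem}

\begin{remark}
The bound \eqref{uniform} is uniform in $x$. So a minimizer of $\hat F_N$ solves \eqref{problem} within $2\Delta/N$ after one pass over the functionals, whatever their order. If $Q$ is a convex body and the estimate is built on $Q$, the constraint $g$ may be specified after the pass.
\end{remark}

\begin{remark}
For $n\le3$ take $J=\infty$ and $q_j=2^{-j(n+1/2)}$, and omit $\pi$. The series $\sum_j(j+1)^32^{jn}q_j$ and $\sum_j16^{-j}/q_j$ converge. Hence $O(1)$ calls on average give an exactly unbiased estimate of the \emph{whole} functional $f$, with variance $O(1)$ at every point.
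\end{remark}

\section{Online Optimization with Guaranteed Non-negative Regret}

We now turn to task (G). Assume $m\le N^{n+1}$, so that $\ell=O(\ln N)$, and put
$$
A=1+\Delta+\sqrt N/\ell,\qquad \Gamma=C_1\ell A,
$$
where $C_1=C_1(n)\ge1$ is chosen below. The method stays at the origin, where its regret cannot be negative, until it has accumulated a reserve of regret. It then follows regularized exponential weights, which cannot use up this reserve.

\begin{algorithm}
\caption{Online Optimization with Non-negative Regret}
\label{alg3}
\begin{algorithmic}[1]
\REQUIRE $N$, $m$, $X$
\STATE $\hat F_0:=0$;
\FOR{$i=1,\dots,N$}
\STATE draw $y_i$ from the probability measure $\mu_i$ on $X$ with density proportional to $\exp\big(-(\hat F_{i-1}(x)+\sqrt N\|x\|^2)/A\big)$;
\IF{$\min_X\hat F_t>-3\Gamma$ for all $t<i$}
\STATE $x_i:=0$;
\ELSE
\STATE $x_i:=y_i$;
\ENDIF
\STATE compute $\hat f_i$ by Algorithm \ref{alg2} and put $\hat F_i:=\hat F_{i-1}+\hat f_i$;
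\ENDFOR
\end{algorithmic}
\end{algorithm}

We analyse the process without the cap on the number of calls, and add the probability of reaching the cap at the end. Write $\mu_i(\cdot)$ for the integral with respect to $\mu_i$, and define
$$
\Phi_t=-A\ln\frac1{\operatorname{vol}X}\int_X\exp\Big(-\frac{\hat F_t(x)+\sqrt N\|x\|^2}{A}\Big)\,dx .
$$
Let $x^*$ minimize $F_t$. The set $(1-1/N)x^*+X/N$ has volume $N^{-n}\operatorname{vol}X$, and $F_t\le F_t^*+2$ on it. So \eqref{uniform} implies
\begin{equation}\label{potential}
-\Delta\le\Phi_t-F_t^*\le2+\Delta+\sqrt N+An\ln N=O(\ell A)\qquad(0\le t\le N).
\end{equation}
Next, $\Phi_i-\Phi_{i-1}=-A\ln\mu_i(e^{-\hat f_i/A})$ and $|\hat f_i|\le A$. Jensen's inequality and the bound $e^y\le1+y+2y^2$ for $|y|\le2$ give
$$
\Phi_i-\Phi_{i-1}=\mu_i(\hat f_i)-\gamma_i,\qquad 0\le\gamma_i\le\frac2A\Var_{\mu_i}\hat f_i .
$$
Therefore
\begin{equation}\label{split}
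f_i(y_i)-(\Phi_i-\Phi_{i-1})=\big[f_i(y_i)-\mu_i(f_i)\big]+\mu_i(f_i-\bar f_i)-\mu_i(e_i)+\gamma_i .
\end{equation}

The function $\hat F_{i-1}$ need not be convex. Let $\nu_i$ be defined as $\mu_i$, but with $F_{i-1}$ in place of $\hat F_{i-1}$. If $|\hat F_{i-1}-F_{i-1}|\le\Delta$ on $X$, then $\mu_i\le e^2\nu_i$. In this case Lemma \ref{l:bl} gives
\begin{equation}\label{var}
\Var_{\mu_i}f_i\le e^2\Var_{\nu_i}f_i\le\frac{4A}{\sqrt N}\le\frac{4\ell A^2}{N}.
\end{equation}

We bound the partial sums of the four terms in \eqref{split}. Lemma \ref{l:fr} is used three times, with $a=O(A)$ and total failure probability at most $1/(2N)$.
\begin{enumerate}
\item Multiply the first term by the indicator of $\sup_X|\hat F_{i-1}-F_{i-1}|\le\Delta$, which equals $1$ under \eqref{uniform}. We obtain martingale differences bounded by $2$, with variances bounded by \eqref{var}. Their partial sums are $O(\ell A)$.
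\item The second terms sum to $O(N\rho)=O(A)$ by \eqref{moments}.
\item The third terms are martingale differences, because $e_i$ is independent of the past. They satisfy the bounds for $e_i$ in \eqref{moments}, so their partial sums are $O(\ell A)$.
\item Put $\kappa_i=\mu_i(e_i^2)/A$. Under \eqref{uniform}, the bounds \eqref{moments} and \eqref{var} give $0\le\gamma_i\le24/\sqrt N+O(\rho)+6\kappa_i$. By \eqref{moments}, $0\le\kappa_i=O(A)$ and the conditional mean of $\kappa_i$ is $O(\ell A/N)$. So its conditional variance is $O(\ell A^2/N)$. Lemma \ref{l:fr}, applied to the centered variables, gives $\sum_i\gamma_i=O(\ell A)$.
\end{enumerate}
Sum \eqref{split} and use \eqref{potential}. For a suitable $C_1$, with probability at least $1-1/N$, the cap is not reached, \eqref{uniform} holds, and
\begin{equation}\label{track}
|R_t'|\le\Gamma\quad\text{for all }t\le N,\qquad\text{where } R_t'=\sum_{i=1}^tf_i(y_i)-F_t^* .
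\end{equation}

Let $\tau$ be the first $t$ with $\min_X\hat F_t\le-3\Gamma$, or $\tau=\infty$ if there is none. For $t\le\tau$ we have $R_t=-F_t^*\ge0$. Since $\Delta\le\Gamma$, we have $R_t\le4\Gamma$ for $t<\tau$. If $\tau$ is finite, then $2\Gamma\le R_\tau\le4\Gamma+1$, and for $t>\tau$
$$
|R_t-R_\tau|=|R_t'-R_\tau'|\le2\Gamma .
$$
In all cases $0\le R_t\le7\Gamma$. We have arrived at the main upper bound.

\begin{theorem}\label{th:reg}
Let $1\le m\le N^{n+1}$. Algorithm \ref{alg3} makes $O(m\ln^4N)$ calls, and with probability at least $1-1/N$
$$
0\le R_t\le O\big(\sqrt N+N\rho(N,m)\ln^2N\big)\qquad\text{for all }t\le N .
$$
\end{theorem}

\begin{remark}\label{rem:det}
For comparison, here is a deterministic method. Compute $G_J$ completely for each $f_i$, using $O((J+1)2^{Jn})$ calls. Choose any convex $1$-Lipschitz $\tilde f_i$ within $5n4^{-J}$ of $G_J-\frac12\|\cdot\|^2$ on $X$. One exists by \eqref{approx}. Let $y_i$ minimize $\sum_{s<i}\tilde f_s+\sqrt N\|\cdot\|^2$. The regret of these points on the functionals $\tilde f_i$ always lies between $0$ and $O(\sqrt N)$ \cite[Theorems 1 and 2]{GMM}. So \eqref{track} holds with $\Gamma=O(\sqrt N+N4^{-J})$. The same waiting rule, with $\hat F_t=\sum_{i\le t}\tilde f_i$, gives $0\le R_t\le7\Gamma$.
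\end{remark}

\section{Lower Bounds on the Number of Calls}

Let $X=B$, so that the constraint plays no role, and consider any method with budget $S\ge1$. We construct functionals with subgradients of norm at most $2$. Dividing them by $2$ changes only the constants.

Let $k\ge1$ and $h=k^{-1/n}/8$. A maximal $2h$-separated subset of the shell $\{1/2\le\|\theta\|\le1\}$ has at least $(1-2^{-n})(2h)^{-n}\ge k$ points, by comparison of volumes. Take $k$ of them, $\theta_1,\dots,\theta_k$. The open balls $B_r$ with centers $\theta_r$ and radius $h$ are disjoint and do not contain $0$. Put
$$
\beta_r(x)=\frac{h^2}{16}\Big(1-\frac{\|x-\theta_r\|^2}{h^2}\Big)_+^2 .
$$
The gradient of $\beta_r$ has norm at most $h/8$, is $\frac12$-Lipschitz, and vanishes outside $B_r$.

Let $N_0=\lfloor N/2\rfloor$, let $1\le b\le N_0$ be an integer, and put $L=\lfloor N_0/b\rfloor$ and $k=\lceil4(S+b)/b\rceil$. Split the first $bL$ steps into $b$ blocks of length $L$. In block $s$ let
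$$
f_i(x)=\tfrac12\|x\|^2+\sum_{r=1}^k\sigma_{s,r}\beta_r(x),
$$
where $\sigma_{s,r}$ are independent uniform signs. These functionals are convex. Let $f_i=0$ for $bL<i\le N_0$. Choose $r_*$ uniformly and independently in $\{1,\dots,k\}$, and put
\begin{equation}\label{second}
f_i(x)=2\|x-\theta_{r_*}\|-2\|\theta_{r_*}\|\qquad(i>N_0).
\end{equation}
Since $F_{N_0}$ is $2N_0$-Lipschitz on $B$, the minimum of $F_N$ is attained at $\theta_{r_*}$. So $F_N^*$ is a function of $r_*$ plus $\frac{Lh^2}{16}\sum_s\sigma_{s,r_*}$.

Call a pair $(s,r)$ \emph{visited} if, during block $s$, the method makes a call in $B_r$ or puts more than half of its points $x_i$ in $B_r$. At most $S+b$ pairs are visited, and the set of these pairs is independent of $r_*$. By Markov's inequality, with probability at least $1/2$ there are $p\ge b/2$ unvisited pairs $(s,r_*)$.

Condition on the randomness of the method, on $r_*$, and on all answers that it received. This fixes the points $x_i$ and the output $Y$. The signs that no call has touched remain independent and uniform. Condition also on those of them that do not belong to unvisited pairs $(s,r_*)$. Then each of $R_N$ and $Y-F_N^*$ has the form
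\begin{equation}\label{signs}
\text{const}-\sum_{s:\ (s,r_*)\text{ unvisited}}c_s\sigma_{s,r_*},\qquad c_s\ge c:=\frac{Lh^2}{32}.
\end{equation}
Indeed, $c_s=Lh^2/16$ for $Y-F_N^*$. For $R_N$ we subtract from this the sum of $\beta_{r_*}(x_i)$ over block $s$, which is at most $Lh^2/32$.

Let $\lambda=\sqrt b/3$ and $p\ge b/2$. A closed interval of length $\lambda c$ is covered by one open interval of length $2c$ if $\lambda<2$, and by at most $\lambda$ of them otherwise. Since $\lambda/\sqrt p<1/2$, Lemma \ref{l:lo} shows that \eqref{signs} lies in this interval with probability at most $1/2$. So if $2R\le\lambda c$, the method fails in either task with probability at least $1/4$. This then also holds for some fixed sequence of functionals.

We have $L\ge N/(6b)$, and $k\le9S/b$ when $b\le S$. Hence $\lambda c$ is at least an absolute constant times $Nb^{-1/2}(b/S)^{2/n}$. One of the choices $b=1$ and $b=\min\{N_0,S\}$ attains the maximum in \eqref{rho} up to an absolute constant.

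For a deterministic method take $b=N_0$ and set all signs equal to $1$. For some $r_*$ at least $3N_0/4$ pairs $(s,r_*)$ are unvisited. Reversing their signs changes no answer, and it changes \eqref{signs} by at least $3N_0h^2/64$.

Finally, we recall the usual bound of order $\sqrt N$ for task (G). Let $f_i(x)=\sigma_i\langle u,x\rangle$, with a fixed unit vector $u$ and independent uniform signs. Then $\E R_N=\E|\sum_i\sigma_i|\ge\sqrt{N/2}$ by the sharp Khintchine inequality, and $\E R_N^2\le4N$. By the Paley--Zygmund inequality, $R_N>0.1\sqrt{N/2}$ with probability at least $0.81/8>0.1$. These estimates together give the following theorem.

\begin{theorem}\label{th:low}
There is an absolute constant $c_0>0$ with the following property. If a method with budget $S\ge1$ solves task (E) or (G) on $X=B$ with accuracy $R$, then
$$
R\ge c_0N\rho(N,S).
$$
If the method is deterministic, then $R\ge c_0N\min\{1,(N/S)^{2/n}\}$. In task (G) we also have $R\ge c_0\sqrt N$.
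\end{theorem}

To compare this with Theorems \ref{th:est} and \ref{th:reg}, take $m$ of order $S/\ln^4(NS)$ and note that $\rho(N,m)\le(S/m)^2\rho(N,S)$. If this $m$ is less than $1$, use the trivial method $x_i=0$, $Y=0$. In task (G) there is no need to exceed $m=N^{n+1}$, since then $\rho\le N^{-2}$. For the accuracy $O(\sqrt N)$ take $m=N^{\max\{1,n/4\}}\ln^nN$ in Theorem \ref{th:reg}, and $4^J$ of order $\sqrt N$ in Remark \ref{rem:det}.

\begin{corollary}\label{cor:main}
Fix $n$. Up to powers of $\ln(NS)$, the best accuracy attainable with budget $S$, in the worst case over $X$, is $N\rho(N,S)$ in task (E) and $\sqrt N+N\rho(N,S)$ in task (G). For a sufficiently large constant $C=C(n)$, the least budget that guarantees $0\le R_N\le C\sqrt N$ lies
\begin{itemize}
\item between $\Omega(N^{\max\{1,n/4\}})$ and $O(N^{\max\{1,n/4\}}\ln^{n+4}N)$ for randomized methods;
\item between $\Omega(N^{1+n/4})$ and $O(N^{1+n/4}\ln N)$ for deterministic methods.
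\end{itemize}
\end{corollary}

\begin{remark}
Since $c_0$ does not depend on $n$, any accuracy $R<c_0N/4$ needs more than $2^n$ calls. Thus the dimension-free character of Mirror Descent cannot be combined with a guarantee of non-negative regret.
\end{remark}

\section{The Case of One Call per Functional}

With the budget $S=N$ of \cite{TSGA}, Algorithm \ref{alg2} ignores most functionals and makes several calls to each of the others. We show that for $n\ge3$ repeated calls are necessary. The proof is an application of Le Cam's two-point method \cite{Tsybakov}.

Suppose that a method makes at most one call to each $f_i$, at an arbitrary point. Use the balls $B_r$ of Section 6 with $k=\lceil C_2N^{n/(n+2)}\rceil$, where $C_2=C_2(n)$ is large. For $\sigma\in\{0,1\}$ and $i\le N_0$ put
$$
f_i(x)=\big(\tfrac12+\zeta_i\big)\|x\|^2+\langle\xi_i,x\rangle+\sigma\beta_{r_*}(x),
$$
and use \eqref{second} for $i>N_0$. The vectors $(\xi_i,\zeta_i)$ are independent with density $\psi^2$, where $\psi\ge0$ is smooth, even, and supported in the ball of radius $1/8$ in $\R^{n+1}$. The functionals are convex and $2$-Lipschitz on $B$, and $F_N$ is again minimized at $\theta_{r_*}$.

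For $\sigma=0$ the first $N_0$ steps do not depend on $r_*$. Let $\mathcal E$ be the event that at most $\nu=100N/k$ of the points played or called during these steps lie in $B_{r_*}$. By averaging and Markov's inequality, we can fix $r_*$ so that $\mathcal E$ has probability at least $0.99$ for $\sigma=0$.

An answer at a point outside $B_{r_*}$ does not depend on $\sigma$. At $x\in B_{r_*}$, adding $\beta=\beta_{r_*}$ has the same effect on the answer as shifting $(\xi_i,\zeta_i)$ by
$$
d=\big(\nabla\beta(x)-2\omega x,\ \omega\big),\qquad \omega=\frac{\langle\nabla\beta(x),x\rangle-\beta(x)}{\|x\|^2}.
$$
Since $\|x\|\ge3/8$, we have $\|d\|=O(h)$. So the Hellinger affinity of the two answers is at least $\int\psi(y)\psi(y-d)\,dy=1-O(h^2)$.

Stop the record of the run just before the number of calls in $B_{r_*}$ during the first $N_0$ steps exceeds $\nu$. By induction on the steps, the two laws of the stopped record have affinity at least $(1-O(h^2))^\nu$. As $\nu h^2\le2/C_2$, their total variation distance is at most $0.1$ for large $C_2$.

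In task (G), let $Y$ be the total loss of the points $x_i$ computed with $\sigma=0$ and without noise. In task (E), let $Y$ be the output. In both cases $Y$ is determined by the record. Let $V$ be the value of $F_N^*$ for $\sigma=0$ without noise. The noise contributes martingale sums of variance $O(N)$ to the total loss and to $F_N^*$. On $\mathcal E$ the term $\sigma\beta$ adds at most $\nu h^2=O(1)$ to the loss. So on $\mathcal E$, outside an event of probability $0.01$, success in either task implies
\begin{equation}\label{twopoint}
\big|Y-V-\sigma N_0h^2/16\big|\le R+O(\sqrt N).
\end{equation}
Consider the event that $\mathcal E$ occurs and inequality \eqref{twopoint} with $\sigma=0$ holds. It has probability at least $0.88$ when $\sigma=0$, hence at least $0.78$ when $\sigma=1$. So some $Y$ satisfies \eqref{twopoint} for both values of $\sigma$, and $N_0h^2/16\le2R+O(\sqrt N)$. The left side has order $N^{n/(n+2)}$, which dominates $\sqrt N$ for $n\ge3$. This proves the last result.

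\begin{theorem}\label{th:once}
Let $n\ge3$, $X=B$, and let $N$ be sufficiently large. A method that makes at most one call to each functional can solve task (E) or (G) only with accuracy $R=\Omega(N^{n/(n+2)})$.
\end{theorem}

Table \ref{tab} compares the bounds. For $n\ge3$, distributing the same $N$ calls unevenly improves the accuracy by a power of $N$. We have not determined the exact powers of the logarithms, and the constants in the upper bounds grow quickly with $n$.

\begin{table}
\centering
\caption{Task (G), with logarithmic factors omitted. The last column is a lower bound, and the other columns are tight.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{calls for $R=O(\sqrt N)$} & \multicolumn{2}{c|}{accuracy $R$ with $N$ calls}\\ \hline
$\ n\ $ & randomized & deterministic & any distribution & one per functional\\ \hline
3 & $N$ & $N^{7/4}$ & $N^{1/2}$ & $N^{3/5}$\\ \hline
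4 & $N$ & $N^{2}$ & $N^{1/2}$ & $N^{2/3}$\\ \hline
5 & $N^{5/4}$ & $N^{9/4}$ & $N^{3/5}$ & $N^{5/7}$\\ \hline
6 & $N^{3/2}$ & $N^{5/2}$ & $N^{2/3}$ & $N^{3/4}$\\ \hline
8 & $N^{2}$ & $N^{3}$ & $N^{3/4}$ & $N^{4/5}$\\ \hline
\end{tabular}
\end{table}

\end{document}
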